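# Change-point estimation from indirect observations. Adaptation to an unknown operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a change-point from indirect noisy observations when neither the convolution kernel nor the order of the singularity is known. The kernel is only assumed to be symmetric, with polynomially decaying spectrum. We find the minimax rates for all degrees of ill-posedness $\beta>1/2$ and all smoothness indices $s>-1/2$ of the nuisance component. They have two new elbows, at $\beta=3/4$ and at $s=0$. One estimator, which uses only the noise level, attains the optimal adaptive rate in every zone. We also obtain the exact minimax constant for $3/4<\beta<3/2$, $s>0$, and the order of the smallest amplitude that can be located.

*MSC:* 62G05; 62G20

*Keywords:* Change-point; Blind deconvolution; Delay estimation; Minimax risk; Adaptation

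## 1. Introduction

Write $e_k(t)=\exp(2\pi \mathrm ikt)$, and suppose that we observe
$$x_k=b_k\big(a\,e_k(\theta)+g_k\big)+\varepsilon\xi_k,\qquad k\ge1. \tag{1}$$
The $\xi_k$ are independent, $(\Re\xi_k,\Im\xi_k)\sim\mathcal N(0,I)$, and $\varepsilon$ is known. The change-point $\theta$, the amplitude $a\in\mathbf C$ and both sequences $b$ and $g$ are unknown. The nuisance sequence lies in
$$G_s(L)=\Big\{g:\ \sum_{k\ge1}k^{2s}|g_k|^2\le L^2\Big\},\qquad s>-1/2,$$
and the sequence $b$, which represents the operator, satisfies the following condition.

**Assumption (A).** *The $b_k$ are real, and for some $\beta>1/2$ and $0<\underline b\le\bar b$,*
$$\underline b\,k^{-\beta}\le|b_k|\le\bar b\,k^{-\beta},\qquad k\ge1.$$

If $b$ is known, division by $b_k$ gives the model of Goldenshluger, Juditsky, Tsybakov and Zeevi [6, 7]. The estimator of [7] adapts to $s$, $L$ and $a$, but it needs every $b_k$. We ask what it costs to adapt to the operator too.

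Some restriction on the phases of $b_k$ is necessary, since a factor $e_k(h)$ can be moved between $b$ and $\theta$. For real $b_k$ this leaves only $h=1/2$, so we use the loss $d(t,\theta)=\operatorname{dist}(t-\theta,\frac12\mathbf Z)$. The modulus of $a$ is confounded with the scale of $b$, and except in Section 2.5 we take $|a|=1$. Two problems lead to (1).

*A singularity of unknown order under an unknown blur*

Let $dY=(K*f)\,dt+\varepsilon\,dW$ on the circle, where $K$ is an unknown even kernel with $|K_k|\asymp k^{-\gamma}$. Suppose that a derivative of $f$ of unknown, possibly fractional, order $\alpha$ is the sum of a saw-tooth function jumping at $\theta$ and a function in the Sobolev space $H^{s+1}$. The Fourier coefficients of $Y$ then satisfy (1) with $b_k$ proportional to $K_kk^{-\alpha-1}$ and $\beta=\alpha+\gamma+1$. The unknown factor $\mathrm i^{\alpha}$ is absorbed in $a$ and $g$, which is why $a$ is complex.

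*Delay of a pulse of unknown shape*

Let $dY=[S(t-\theta)+q(t)]\,dt+\varepsilon\,dW$, where $S$ is an unknown even or odd pulse with $|S_k|\asymp k^{-\beta}$, and $q\in H^{s+\beta}$. This is (1) with $ab_k=S_k$ and $g_k=q_k/b_k$.

For a known operator, the problem was studied by Neumann [15], Raimondo [16] and Goldenshluger, Tsybakov and Zeevi [8]. By [6], the minimax rate is
$$\varepsilon^{2/(2\beta-1)}\ \text{ if }\beta<3/2,\qquad \varepsilon^{(2s+3)/(2s+2\beta)}\ \text{ if }\beta>3/2. \tag{2}$$
By [7], adaptation to $s$ replaces $\varepsilon$ with $\varepsilon\sqrt{\ln\varepsilon^{-1}}$ in the second case.

The closest work on unknown shapes is that of Dalalyan, Golubev and Tsybakov [4]. There the signal is smooth and symmetric, there is no nuisance component, and ignorance of the shape affects only the second-order term of the risk. Inverse problems with an uncertain operator are usually treated with an additional observation of that operator, as in [2]. Kang and Qiu [10] give jump detectors for blurred surfaces. We know of no minimax results for (1).

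We show that, for $\beta\ne3/2$, the rate (2) survives *if and only if $\beta>3/2$ and $s\ge0$*. In the first example, $s\ge0$ means that the smooth part has a square integrable derivative. In all other cases a power of $\varepsilon$ is lost. The loss is due to the signs of the $b_k$: our lower bounds hold when $a$ and all $|b_k|$ are known.

Section 2 contains the estimators and the results. Section 3 discusses their scope, and the Appendix gives the proofs.

## 2. Main results

Put $\ell=\ln\varepsilon^{-1}$ and
$$\mathcal R(\hat\theta;s,L)=\sup\big(E\,d^2(\hat\theta,\theta)\big)^{1/2}.$$
The supremum is over $\theta$, $|a|=1$, $g\in G_s(L)$ and all $b$ satisfying (A) with given $\beta,\underline b,\bar b$. Estimators may be randomized. Positive constants $c,C$ may depend on $\beta,\underline b,\bar b,s,L$, and all statements are for sufficiently small $\varepsilon$.

### 2.1. The rates

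The following table defines the minimax rate $r_\varepsilon$ and the adaptive rate $\varphi_\varepsilon=\varphi_\varepsilon(s)$.

| Zone | Parameters | $r_\varepsilon$ | $\varphi_\varepsilon$ |
|---|---|---|---|
| 1 | $\beta<3/4$ | $\varepsilon^{4/(4\beta-1)}$ | $r_\varepsilon$ |
| 2 | $\beta=3/4$ | $\varepsilon^2\ell^{-1/2}$ | $r_\varepsilon$ |
| 3 | $\beta>3/4,\ s<0$ | $\varepsilon^{(2s+3)/(s+2\beta)}$ | $(\varepsilon\ell^{1/4})^{(2s+3)/(s+2\beta)}$ |
| 4 | $3/4<\beta<3/2,\ s\ge0$ | $\varepsilon^{3/(2\beta)}$ | $r_\varepsilon$ |
| 5 | $\beta=3/2,\ s=0$ | $\varepsilon$ | $\varepsilon(\ln\ell/\ln\ln\ell)^{1/2}$ |
| 6 | $\beta=3/2,\ s>0$ | $\varepsilon\ell^{-1/2}$ | $r_\varepsilon$ |
| 7 | $\beta>3/2,\ s\ge0$ | $\varepsilon^{(2s+3)/(2s+2\beta)}$ | $(\varepsilon\ell^{1/2})^{(2s+3)/(2s+2\beta)}$ |

We first explain where these rates come from. A coordinate with signal-to-noise ratio $\tau$ and unknown sign carries information of order $\min(\tau^2,\tau^4)$ about its phase. Let
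$$\tau_k=\underline b\,k^{-\beta}/\varepsilon,\qquad n=\varepsilon^{-1/\beta},\qquad \bar N=\varepsilon^{-4/(4\beta-1)}.$$
For $\beta>3/4$, the frequencies above $N$ carry information of order
$$I(N)=\sum_{k>N}k^2\min(\tau_k^2,\tau_k^4)\asymp
\begin{cases}
\varepsilon^{-4}N^{3-4\beta},&N\ge n,\\
n^3,&N\le n,\ \beta<3/2,\\
\varepsilon^{-2}\ln(en/N),&N\le n,\ \beta=3/2,\\
\varepsilon^{-2}N^{3-2\beta},&N\le n,\ \beta>3/2.
\end{cases} \tag{3}$$
On the frequencies below $N$, the nuisance can imitate a shift of order $N^{-s-3/2}$.

From now on window sizes $N$ are powers of two, and $\underline N$ is the smallest one exceeding $\ell^2$. Put $\Lambda_*=\ell$ in zones 3 and 7, $\Lambda_*=\ln\ell$ in zone 5, and $\Lambda_*=1$ in zones 4 and 6. Let $N_\circ$ and $N_*$ be the smallest $N$ for which $N^{-2s-3}I(N)$ is at most $1$ and at most $\Lambda_*$, respectively. Substitution in (3) gives, in zones 3–7,
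$$r_\varepsilon^2\asymp N_\circ^{-2s-3}\asymp\frac1{I(N_\circ)},\qquad
\varphi_\varepsilon^2\asymp N_*^{-2s-3}\asymp\frac{\Lambda_*}{I(N_*)},\qquad
\ln\frac{eI(\underline N)}{I(N_*)}\asymp\Lambda_*. \tag{4}$$
Both $N_\circ$ and $N_*$ lie between $\varepsilon^{-c}$ and $\varepsilon^{c}\bar N$, because $s>-1/2$.

### 2.2. Preliminary estimator

We remove the signs by squaring the observations, a classical device in carrier recovery [17]. The parameter then becomes $\vartheta=2\theta\in\mathbf R/\mathbf Z$. Distance on this circle is written $|t-\vartheta|$.

Generate an independent copy $\xi^\circ$ of the noise, and form the two independent samples
$$x_k'=\frac{x_k+\varepsilon\xi_k^\circ}{\sqrt2\,\varepsilon},\qquad x_k''=\frac{x_k-\varepsilon\xi_k^\circ}{\sqrt2\,\varepsilon}.$$
Let $O_N=\{N+1,\dots,2N\}$ and $F_N(t)=\sum_{k\in O_N}(x_k')^2e_k(-t)$. Thus $|F_N|^2$ is the contrast of [6, 7] applied to squared data. We maximize it by dyadic refinement, as is done in phase estimation [11].

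**Algorithm 1.**

1. Let $\vartheta_{\underline N}$ maximize $|F_{\underline N}|$ over the circle.
2. Given $\vartheta_N$, let $\vartheta_{2N}$ maximize $|F_{2N}|$ over $\{t:|t-\vartheta_N|\le1/N\}$.
3. Stop at the first $N\ge\varepsilon^{-4}$ and return $\tilde\theta=\vartheta_N/2$.

**Theorem 1.** *For all $\beta>1/2$, $s>-1/2$ and $L>0$, one has $\mathcal R(\tilde\theta;s,L)\le C\varepsilon^{4/(4\beta-1)}$.*

### 2.3. Adaptive change-point estimator

When $\beta\ge3/4$, lower frequencies improve on $\tilde\theta$. We estimate their energies, weight them in the manner of generalized correlation [12], and intersect confidence sets following Lepski's scheme [13, 14].

**Algorithm 2.**

1. Put $\hat P_N=N^{-1}\sum_{k\in O_N}(|x_k'|^2-2)$. Let $M$ be the smallest $N\ge\underline N$ such that $\hat P_N\le\ell^2N^{-1/2}$ or $N\ge\varepsilon^{-2}$. If $M=\underline N$ or $M\ge\varepsilon^{-2}$, return $\hat\theta_\varepsilon=\tilde\theta$. Otherwise let $U=\{t:|t-\vartheta_{16M}|\le1/(16M)\}$.

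2. For $\underline N\le N<M$ and $k\in O_N$, put $p_k=\hat P_N$ and $w_k=\min(1,p_k)$. For these $N$ define
$$\hat I_j(N)=\sum_{N<k\le M}k^{2j}w_kp_k\quad(j=0,1),\qquad \Lambda(N)=\ln\frac{e\hat I_1(\underline N)}{\hat I_1(N)},$$
$$T_N(\omega,t)=\max_{j=0,1}\ \hat I_j(N)^{-1/2}\Big|\Im\sum_{N<k\le M}k^jw_k(x_k'')^2\,\bar\omega\,e_k(-t)\Big|.$$

3. Let $N_1=M/2$. As long as possible, let $N_{i+1}$ be the largest $N\ge\underline N$ with $\hat I_1(N)\ge2\hat I_1(N_i)$. Put
$$\mathcal C_i=\big\{(\omega,t):\ |\omega|=1,\ t\in U,\ T_{N_i}(\omega,t)\le23\sqrt{\Lambda(N_i)}\big\}.$$

4. Take $(\omega,t)$ in the last non-empty intersection $\mathcal C_1\cap\dots\cap\mathcal C_i$, or any $t\in U$ if $\mathcal C_1$ is empty. Return $\hat\theta_\varepsilon=t/2$.

The only inputs are the data and $\varepsilon$. Since the sets $\mathcal C_i$ are defined through scores, whose variances can be estimated, the threshold does not involve even the ratio $\bar b/\underline b$.

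**Theorem 2.** *Let $\beta>1/2$, $s>-1/2$ and $L>0$.*

(i) *$\mathcal R(\hat\theta_\varepsilon;s,L)\le C\varphi_\varepsilon(s)$.*

(ii) *There is an estimator $\hat\theta$, depending on $\beta,\underline b$ and $s$, with $\mathcal R(\hat\theta;s,L)\le Cr_\varepsilon$.*

Neither bound can be improved.

**Theorem 3.** *Let $\beta>1/2$, $s>-1/2$ and $L>0$, and let $\hat\theta$ be any family of estimators.*

(i) *$\mathcal R(\hat\theta;s,L)\ge c\,r_\varepsilon$.*

(ii) *If $\mathcal R(\hat\theta;s',L')=O(\varphi_\varepsilon(s'))$ for some $s'>s$ and $L'>0$, then $\liminf_{\varepsilon\to0}\mathcal R(\hat\theta;s,L)/\varphi_\varepsilon(s)>0$.*

*Both statements remain true if it is known that $a=1$ and $|b_k|=\underline b\,k^{-\beta}$.*

In particular, for $3/4<\beta<3/2$ and $s<0$ the rate depends on $s$ and adaptation has a price. Neither happens when the operator is known.

### 2.4. Exact constant

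For $\beta<3/2$ and a known operator, the Fisher information about $\theta$ is infinite. In zone 4 the unknown signs make it finite, and the minimax risk can be computed. Let
$$\iota(\tau)=\tau^2E\tanh(\tau^2+\tau Z),\qquad Z\sim\mathcal N(0,1).$$
This is the information about the phase of a binary modulated carrier; see [3].

**Theorem 4.** *If $3/4<\beta<3/2$ and $s>0$, then*
$$\inf_{\hat\theta}\mathcal R^2(\hat\theta;s,L)=\frac{1+o(1)}{4\pi^2K_\beta}\Big(\frac{\varepsilon}{\underline b}\Big)^{3/\beta},\qquad K_\beta=\int_0^\infty u^2\iota(u^{-\beta})\,du.$$

The integral converges precisely when $3/4<\beta<3/2$.

### 2.5. The zone of estimation

Now let $|a|$ vary with $\varepsilon$. With a known operator, the smallest amplitude that can be located has order $(\varepsilon\sqrt\ell)^{(2s+1)/(2s+2\beta)}$ [6, 7]. Define
$$\psi_\varepsilon=(\varepsilon\ell^{1/4})^{(2s+1)/(2s+2\beta+1/2)},$$
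and take $N\asymp\psi_\varepsilon^{-2/(2s+1)}$.

**Theorem 5.** *Let $\beta>1/2$, $s>-1/2$ and $L>0$. There are $c_*,C_*>0$ with the following properties.*

(i) *If $|a|\ge C_*\psi_\varepsilon$, a global maximizer of $|F_N|$ is within $1/N$ of $2\theta$ with probability tending to one, uniformly in $a,b,g,\theta$.*

(ii) *If $|a|\le c_*\psi_\varepsilon$, then even for known $a$,*
$$\inf_{\hat\theta}\sup_{b,g,\theta}P\{d(\hat\theta,\theta)\ge1/16\}\ge1/2-o(1).$$

So the critical amplitude always increases by a power of $\varepsilon^{-1}$. This holds even in zone 7, where the rate for a fixed amplitude is unchanged.

## 3. Discussion

*Kernels with spectral zeros.* Theorems 1 and 2 remain true if, for some fixed $D$, the lower bound in (A) holds only at two adjacent indices in each block of $D$ consecutive integers. See the remark after Lemma 1. This covers a box-car blur of unknown width $w\in(0,1/2)$, with $D=4$. Indeed, if $kw$ is within $\frac12\min(w,1-2w)$ of an integer, then $(k+1)w$ and $(k+2)w$ are at least that far from the integers.

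*Limitations.* The lower bounds use all sign patterns allowed by (A). They need not hold under further information, such as positive definiteness of the kernel. The estimators in Theorems 4 and 5 do not use $b$, but they do use parameters of the class. The numerical constants in Algorithm 2 are chosen for the proof, and we make no claim about finite-sample performance.

## Appendix

An event is called *negligible* if its probability is $O(\varepsilon^p)$ for every $p$, uniformly over the class. The loss is bounded, so such events can be discarded.

### A.1. Proof of Theorem 1

Each of the samples $x'$, $x''$ has the form $m_k+\xi_k$ with standard noise, where
$$m_k=\rho_k(ae_k(\theta)+g_k),\qquad\rho_k=b_k/(\sqrt2\,\varepsilon).$$
Its square is
$$\rho_k^2a^2e_k(\vartheta)+d_k+\eta_k,\qquad d_k=\rho_k^2\big(2ae_k(\theta)g_k+g_k^2\big),\qquad \eta_k=2m_k\xi_k+\xi_k^2. \tag{5}$$
Put $P_N=N^{-1}\sum_{O_N}\rho_k^2$ and $S_N^2=N\min(P_N,P_N^2)$. Then
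$$P_N\asymp\varepsilon^{-2}N^{-2\beta},\qquad S_N^2\asymp\min\big\{\bar N^{1/2}(\bar N/N)^{2\beta-1},\ (\bar N/N)^{4\beta-1}\big\}. \tag{6}$$
Since $\sum_{O_N}|g_k|^2\le2L^2N^{-2s}$, the Cauchy–Schwarz inequality gives
$$\sum_{O_N}|d_k|+\Big|\sum_{O_N}|m_k|^2-NP_N\Big|\le CN^{-s-1/2}\,NP_N. \tag{7}$$

**Lemma 1.** *There is $c_0=c_0(\beta,\bar b/\underline b)>0$ such that, for $N\ge\underline N$,*
$$\Big|\sum_{O_N}\rho_k^2e_k(v)\Big|\le(1-c_0)NP_N\qquad(1/N\le|v|\le1/2),$$
$$\sum_{O_N}\rho_k^2(\phi+2\pi kv)^2\ge c_0NP_N(\phi^2+N^2v^2)\qquad(\phi,v\in\mathbf R).$$

*Proof.* For a suitable $|\omega|=1$, the first left-hand side equals
$$NP_N-\tfrac12\sum_{O_N}\rho_k^2|\omega e_k(v)-1|^2.$$
We have $\rho_k^2\ge cP_N$, and $\sum_{O_N}|\omega e_k(v)-1|^2\ge2N-1/|v|\ge N$. For the second inequality, let $\bar k$ be the mean of $O_N$ and use
$$\sum_{O_N}(\phi+2\pi kv)^2=N(\phi+2\pi\bar kv)^2+\pi^2v^2N(N^2-1)/3.\qquad\square$$

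*Remark.* For both $f_k=\omega e_k(v)-1$ and $f_k=\phi+2\pi kv$, the quantity $|f_{k+1}-f_k|$ does not depend on $k$. Hence on a block of length $D$ containing $k$ and $k+1$ we have $\max|f|\le(D+1)(|f_k|+|f_{k+1}|)$. So Lemma 1 and (6) hold under the weaker condition of Section 3, with constants depending on $D$. The proofs of Theorems 1 and 2 use the lower bound in (A) nowhere else.

**Lemma 2.** *Let $W(t)=\sum_{k\le K}c_k\eta_ke_k(-t)$ with non-random $c_k\in\mathbf C$, and let $V=\sum|c_k|^2(|m_k|^2+1)$.*

(i) *If $0\le y\le V/(4\max|c_k|^2)$, then $P\{|\Re W(t)|>4\sqrt{Vy}\}\le2e^{-y}$. The same holds for $\Im W(t)$.*

(ii) *For an arc $\Delta$ of length at most $16/K$ and all $y>0$, $P\{\sup_\Delta|W|>y\sqrt V\}\le Ce^{-cy}$.*

*Proof.* (i) Rotating $m_k$ and $\xi_k$, we may assume $c_ke_k(-t)\ge0$. For $|u|\le1/4$,
$$Ee^{u\Re\eta_k}=(1-4u^2)^{-1/2}\exp\Big\{\frac{2u^2(\Re m_k)^2}{1-2u}+\frac{2u^2(\Im m_k)^2}{1+2u}\Big\}\le e^{4u^2(|m_k|^2+1)}.$$
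Apply the exponential Markov inequality with parameter $\frac12\sqrt{y/V}$.

(ii) A polynomial $X$ of degree two in Gaussian variables satisfies $\|X\|_p\le(p-1)\|X\|_2$ for $p\ge2$ [9, Chapter 5]. Hence $\|W(t)\|_p\le Cp\sqrt V$ and $\|W'(t)\|_p\le CpK\sqrt V$. Fix $t_0\in\Delta$. Since $\sup_\Delta|W|\le|W(t_0)|+\int_\Delta|W'|$, the supremum has $L_p$ norm at most $Cp\sqrt V$. This implies the tail bound. $\square$

Let $\mathcal E_N$ be the event that
$$\Big|\sum_{O_N}\eta_ke_k(-t)\Big|\le c_0NP_N/4$$
for all $t$ with $|t-\vartheta|\le4/N$, or for all $t$ if $N=\underline N$. By (7) and Lemma 2(ii), $P(\mathcal E_N^c)\le Ce^{-cS_N}$ for $N>\underline N$. Covering the circle by $\underline N$ arcs shows that $\mathcal E_{\underline N}^c$ is negligible.

Suppose that $\mathcal E_N$ holds, and that either $N=\underline N$ or $|\vartheta_{N/2}-\vartheta|\le2/N$. The search set at step $N$ then contains $\vartheta$, and the noise bound holds throughout it. By (5), (7) and Lemma 1,
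$$|F_N(\vartheta)|\ge(1-3c_0/8)NP_N,$$
whereas $|F_N(t)|\le(1-5c_0/8)NP_N$ at points of the search set with $|t-\vartheta|\ge1/N$. By induction,
$$|\vartheta_N-\vartheta|\le1/N\quad\text{on }\bigcap_{\underline N\le N'\le N}\mathcal E_{N'}. \tag{8}$$
The later steps move the estimate by at most $2/N$ in total. So if the first failure occurs at $N>\underline N$, the final error is at most $6/N$. If there is no failure, it is at most $\varepsilon^4\le1/\bar N$. By (6),
$$E\,d^2(\tilde\theta,\theta)\le C\bar N^{-2}+C\sum_{N\le\bar N}N^{-2}\exp\{-c(\bar N/N)^{\beta-1/2}\}\le C\bar N^{-2}.\qquad\square$$

### A.2. Proof of Theorem 2

*Step 1. The first sample.* The variable $\hat P_N$ is a Gaussian polynomial of degree two, with mean $N^{-1}\sum_{O_N}|m_k|^2$ and variance at most $CP_N^2/S_N^2$. Hence, outside a negligible event:

- $|\hat P_N-E\hat P_N|\le\ell^{3/2}P_N/S_N$ for all $\underline N\le N\le2\varepsilon^{-2}$;
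- $\mathcal E_N$ holds for all $N$ with $S_N\ge\ell^{3/2}$.

Fix a sample $x'$ with these properties. Below, probabilities are conditional on it.

Put $M_0=\bar N\ell^{-4/(4\beta-1)}$. By (6), $S_N\ge c\ell^2$ whenever $N=O(M_0)$. For such $N\le2\varepsilon^{-2}$, (7) gives $\hat P_N=(1+o(1))P_N$. Also $\sqrt NP_N\asymp\ell^2(M_0/N)^{2\beta-1/2}$.

If $\beta<3/4$, then $M_0\varepsilon^2\to\infty$. So $M\ge\varepsilon^{-2}$, and Theorem 1 gives the result.

Assume from now on that $\beta\ge3/4$. Then $M\asymp M_0=o(\varepsilon^{-2})$, and $\vartheta\in U$ by (8). Moreover,
$$\hat I_1(N)\asymp\sum_{N<k\le M}k^2\min(\tau_k^2,\tau_k^4),\qquad \hat I_1(M/2)\asymp M^2\ell^4,\qquad e^{-\Lambda(M/2)}\le C/\ell. \tag{9}$$
The last bound holds because there are at least $c\ell$ windows between $n$ and $M$, and each contributes at least $c\hat I_1(M/2)$ to $\hat I_1(\underline N)$.

*Step 2. The scores.* Summing (7) over windows gives
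$$\sum_{N<k\le M}k^jw_k|d_k|\le CN^{-j-s-1/2}\hat I_j(N).$$
Since $\hat I_0(N)\le N^{-2}\hat I_1(N)$, for both $j$ this is at most $B_N\hat I_j(N)^{1/2}$, where
$$B_N=C_1N^{-s-3/2}\hat I_1(N)^{1/2}.$$

Apply Lemma 2 to the second sample, with $c_k=\bar a^2k^jw_k$ for $N<k\le M$. On a window, $k^{2j}$ varies by a factor of at most 4. Also $w_k^2\le\min(w_k,w_kp_k)$. Hence $V\le6\hat I_j(N)$. Furthermore $V/(4\max|c_k|^2)\ge\underline N/16$, while $\Lambda(N)\le C\ell$, so we may take $y=5\Lambda(N)$.

At the true point $(a^2,\vartheta)$, the first term of (5) contributes nothing to $T_N$. As $4\sqrt{30}<22$, we obtain
$$P\big\{T_N(a^2,\vartheta)>B_N+22\sqrt{\Lambda(N)}\big\}\le4e^{-5\Lambda(N)}. \tag{10}$$
Let
$$\zeta_N=\max_{j=0,1}\hat I_j(N)^{-1/2}\sup_{t\in U}\Big|\sum_{N<k\le M}k^jw_k\eta_ke_k(-t)\Big|.$$
Lemma 2(ii) gives $E\zeta_N^4\le C$. We claim that for all $|\omega|=1$ and $t\in U$,
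$$\hat I_1(N)^{1/2}|t-\vartheta|\le C\big(T_N(\omega,t)+B_N+\zeta_N\big). \tag{11}$$

Since $T_N(-\omega,t)=T_N(\omega,t)$, we may assume $a^2\bar\omega=e^{\mathrm i\phi}$ with $|\phi|\le\pi/2$. Put $v=\vartheta-t$ and $\alpha_k=\phi+2\pi kv$. Then $|v|\le1/(8M)$, so $|\alpha_k|\le3\pi/4$ for $k\le M$. Write $A$ for the bracket in (11). By (5),
$$\Big|\sum_{N<k\le M} k^jw_k\rho_k^2\sin\alpha_k\Big|\le A\hat I_j^{1/2},\qquad j=0,1.$$
Using $\alpha_k\sin\alpha_k\ge c\alpha_k^2$ and Lemma 1 on each window, we get
$$c(\phi^2\hat I_0+v^2\hat I_1)\le\sum_{N<k\le M}w_k\rho_k^2\alpha_k\sin\alpha_k\le A\big(|\phi|\hat I_0^{1/2}+2\pi|v|\hat I_1^{1/2}\big).$$
This proves (11).

*Step 3. The selection rule.* Call $N\in[\underline N,M/2]$ *safe* if $B_N^2\le\Lambda(N)$. Since $B_N$ decreases and $\Lambda(N)$ increases with $N$, any window larger than a safe one is safe. We show that
$$E\,d^2(\hat\theta_\varepsilon,\theta)\le C\Lambda(N)/\hat I_1(N)\qquad\text{for every safe }N. \tag{12}$$

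Let $i_*$ be the last index with $N_i\ge N$. Then $\hat I_1(N_{i_*})>\hat I_1(N)/2$. Write $\Lambda_i=\Lambda(N_i)$. Since $\hat I_1(N'/2)\le C\hat I_1(N')$ for every $N'$, we have $\ln2\le\Lambda_i-\Lambda_{i+1}\le C$. By (10), for $i\le i_*$ the set $\mathcal C_i$ misses the true point with probability at most $4e^{-5\Lambda_i}$.

If $\mathcal C_1,\dots,\mathcal C_i$ all contain the true point, the selected point belongs to $\mathcal C_i$. For $i\le i_*$, (11) then bounds its error by
$$C\big(\sqrt{\Lambda_i}+\zeta_{N_i}\big)\hat I_1(N_i)^{-1/2}.$$
In every case the error is at most $1/M$. Split according to the first set that misses the true point, and use the Cauchy–Schwarz inequality:
$$E\,d^2(\hat\theta_\varepsilon,\theta)\le\frac{4e^{-5\Lambda_1}}{M^2}+C\sum_{i<i_*}\frac{\Lambda_ie^{-5\Lambda_i/2}}{\hat I_1(N_i)}+\frac{C\Lambda_{i_*}}{\hat I_1(N_{i_*})}.$$
Here $1/\hat I_1(N_i)=e^{\Lambda_i-1}/\hat I_1(\underline N)$. By (9), the first term is at most $C\ell^4e^{-4\Lambda_1}/\hat I_1(\underline N)\le C/\hat I_1(\underline N)$. The sum has the same bound, because the $\Lambda_i\ge1$ are separated by $\ln2$. This proves (12).

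*Step 4. The rates.* In zone 2, choose $0<\delta<2/3$ with $(2-\delta)(2s+3)>4$, and take $N\asymp\varepsilon^{-2+\delta}$. By (9), $\hat I_1(N)\asymp\hat I_1(\underline N)\asymp\varepsilon^{-4}\ell$. Thus $B_N\to0$ and $\Lambda(N)\le C$, and (12) gives both assertions.

In zones 3–7, (9) gives $\hat I_1(N)\asymp I(N)$ for $N\le M/2$. By (4), $N=C_2N_*$ is safe for a large enough constant power of two $C_2$. Now (12) and (4) give (i).

For (ii), minimize $T_{N_\circ}$ over $|\omega|=1$, $t\in U$, and return $t/2$. On the negligible event where $T_{N_\circ}$ is undefined, return $\tilde\theta$. The minimum is at most $T_{N_\circ}(a^2,\vartheta)\le B_{N_\circ}+\zeta_{N_\circ}$, and $B_{N_\circ}\le C$. By (11), the mean squared error is at most $C/I(N_\circ)\asymp r_\varepsilon^2$. $\square$

### A.3. Proof of Theorem 3

Let $\mu_{\tau,\phi}$ be the law of $\pm\tau e^{\mathrm i\phi}+\xi$ with a uniformly random sign. Its density with respect to the law of $\xi$ is
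$$e^{-\tau^2/2}\cosh(\tau X_\phi),\qquad X_\phi=\Re(xe^{-\mathrm i\phi}). \tag{13}$$

**Lemma 3.** $\ln\big(1+\chi^2(\mu_{\tau,\phi},\mu_{\tau,0})\big)\le C\min(\tau^2,\tau^4)\min(1,\phi^2)$.

*Proof.* By joint convexity of $\chi^2$, the left-hand side is at most $\tau^2|e^{\mathrm i\phi}-1|^2$. This suffices for $\tau\ge1$. Under the law of $\xi$,
$$E\cosh(\tau X_0)\cosh(\tau X_\phi)=e^{\tau^2}\cosh(\tau^2\cos\phi).$$
Since $\cosh\ge1$, for $\tau\le1$ we get
$$\chi^2\le e^{-\tau^2/2}E(\cosh\tau X_\phi-\cosh\tau X_0)^2=2e^{\tau^2/2}\big(\cosh\tau^2-\cosh(\tau^2\cos\phi)\big)\le C\tau^4\sin^2\phi.\qquad\square$$

Take $a=1$ and $b_k=\pm\underline b\,k^{-\beta}$ with independent uniform signs. Let $Q_0$ be the resulting law for $\theta=0$, $g=0$. Let $Q_1$ be the law for
$$\theta=h\in(0,1/4],\qquad g_k=(1-e_k(h))1\{k\le N\}.$$
This $g$ belongs to $G_s(L)$ if $N=0$ or $h\le cN^{-s-3/2}$. The two product laws agree on the coordinates $k\le N$. By Lemma 3,
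$$D:=\ln\big(1+\chi^2(Q_1,Q_0)\big)\le C\sum_{k>N}\min(\tau_k^2,\tau_k^4)\min(1,k^2h^2).$$
Let $R_0,R_1$ be the root mean squared errors of $\hat\theta$ under $Q_0,Q_1$. As in the constrained risk inequality of Brown and Low [1],
$$R_1\ge h-E_{Q_1}d(\hat\theta,0)\ge h-e^{D/2}R_0. \tag{14}$$

(i) In zones 1 and 2 take $N=0$ and $h=r_\varepsilon$. Then $D\le C\varepsilon^{-4}h^{4\beta-1}$ and $D\le C\varepsilon^{-4}h^2\ln(1/h)$, respectively. In the other zones take $N=N_\circ$ and $h=cr_\varepsilon$, so that $D\le Ch^2I(N_\circ)$. In every case $D\le C$, and (14) gives $\max(R_0,R_1)\ge ch$.

(ii) By (i), only zones 3, 5 and 7 need proof. There $\Lambda_*\to\infty$, and the table shows that
$$\varphi_\varepsilon(s')\le Ce^{-\kappa\Lambda_*}\varphi_\varepsilon(s)$$
for some $\kappa=\kappa(\beta,s,s')>0$. Since $g=0$ under $Q_0$, the hypothesis gives $R_0=O(\varphi_\varepsilon(s'))$. Take $N=N_*$ and $h=c_1\varphi_\varepsilon(s)$. By (4), $D\le Cc_1^2\Lambda_*\le\kappa\Lambda_*$ for small $c_1$. Now (14) gives $R_1\ge(1-o(1))h$. $\square$

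### A.4. Proof of Theorem 4

Put $\nu=(\underline b/\varepsilon)^{1/\beta}$, so that $\tau_k=(k/\nu)^{-\beta}$.

*Step 1. Lower bound.* By (13), the Fisher information of $\mu_{\tau,\phi}$ about $\phi$ is $\tau^2E\tanh^2(\tau^2+\tau Z)$. This equals $\iota(\tau)$, because $\tanh(\tau X_\phi)$ is the posterior mean of the sign. In particular $\iota(\tau)\asymp\min(\tau^2,\tau^4)$.

With $a=1$, $g=0$ and random signs as above, the information about $\theta$ is
$$4\pi^2\sum_kk^2\iota(\tau_k)=(1+o(1))\,4\pi^2K_\beta\nu^3.$$
Take a fixed smooth prior with finite Fisher information, supported in $[0,1/8]$. Projecting an estimator onto this arc does not increase the loss.

The van Trees inequality [5] bounds the Bayes quadratic risk from below by the reciprocal of the sum of the model and prior informations. Apply it to the first $K$ coordinates, and let $K\to\infty$ using martingale convergence of the posterior means. This gives the lower bound.

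*Step 2. The estimator.* Fix $\delta\in(0,1)$. Constants may now depend on $\delta$, and sums run over $\delta\nu\le k\le\nu/\delta$. For $|z|=1$ define
$$\mathcal L(z,t)=\sum_k\ln\cosh\big(\tau_k\Re[x_k\bar z\,e_k(-t)]/\varepsilon\big).$$
This function is invariant under $z\mapsto-z$ and under $t\mapsto t+1/2$.

The ratio $\bar N/\nu$ grows as a power of $\varepsilon^{-1}$. So, outside a negligible event, (8) gives $d(\tilde\theta,\theta)\le1/(\nu\ell)$. For a window $N\asymp\nu$, (5), (7) and Lemma 2(ii) then give
$$F_N(2\tilde\theta)=NP_N\big(a^2+O(1/\ell)\big).$$
Let $\tilde a$ be a square root of $F_N(2\tilde\theta)/|F_N(2\tilde\theta)|$. Define $\hat\theta$ by maximizing $\mathcal L$ over the box
$$|\arg(z/\tilde a)|\le\ell^{-1/2},\qquad \nu|t-\tilde\theta|\le\ell^{-1/2}.$$
Use the coordinates $u=(\arg(z/a),\,2\pi\nu(t-\theta))$. By the invariances, we may regard the box as having diameter $o(1)$ and containing a ball of radius $\frac12\ell^{-1/2}$ about $0$.

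*Step 3. Expansion.* Write $x_k\bar a\,e_k(-\theta)/\varepsilon=X_k+\mathrm iY_k$, $\lambda_k=b_k/\varepsilon$ and $v_k=(1,k/\nu)^\top$. Then $\mathcal L=\sum f_k(u^\top v_k)$, where
$$f_k(\phi)=\ln\cosh\big(\tau_k(X_k\cos\phi+Y_k\sin\phi)\big).$$
We have $|f_k'''|\le C(1+|X_k|^3+|Y_k|^3)$, and
$$f_k'(0)=\tau_kY_k\tanh(\tau_kX_k),\qquad f_k''(0)=\frac{\tau_k^2Y_k^2}{\cosh^2(\tau_kX_k)}-\tau_kX_k\tanh(\tau_kX_k).$$
Put
$$h_k=\tau_k\lambda_kE\tanh(\tau_k(\lambda_k+Z)),\qquad q_k=\tau_k^2E\tanh^2(\tau_k(\lambda_k+Z)).$$
The mean of $(X_k,Y_k)$ is $(\lambda_k,0)+O(|g_k|)$. Since $s>0$, we have $\max|g_k|\to0$ and $\sum|g_k|=o(\sqrt\nu)$. Using Gaussian integration by parts in the last identity, we find
$$|Ef_k'(0)|\le C|g_k|,\qquad \operatorname{Var}f_k'(0)=q_k+o(1),\qquad Ef_k''(0)=-h_k+o(1).$$

Let $H=\sum h_kv_kv_k^\top$ and $\Sigma=\sum q_kv_kv_k^\top$. Their eigenvalues are of order $\nu$, and $E\,\nabla\mathcal L(0)\nabla\mathcal L(0)^\top=\Sigma+o(\nu)$.

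The summands are independent and have bounded moments of all orders. By the Rosenthal and Markov inequalities, outside a negligible event $|\nabla\mathcal L(0)|\le\nu^{2/3}$ and $\nabla^2\mathcal L=-H+o(\nu)$ uniformly on the box. The maximizer is therefore interior, and it equals $(H+o(\nu))^{-1}\nabla\mathcal L(0)$. Hence, uniformly over the class,
$$4\pi^2\nu^2E\,d^2(\hat\theta,\theta)\le(H^{-1}\Sigma H^{-1})_{22}+o(1/\nu). \tag{15}$$

*Step 4. The least favourable moduli.* Let $\Gamma=\tanh(\tau(\lambda+Z))$ and $\Phi(\lambda)=2\tau\lambda E\Gamma-\tau^2E\Gamma^2$. The function $\Phi$ is even, $\Phi(\tau)=\iota(\tau)$, and
$$\Phi'(\lambda)=2\tau E\Gamma+2\tau^2E\big[(1-\Gamma^2)(\lambda-\tau\Gamma)\big]\ge0\qquad(\lambda\ge\tau).$$
Since $|\lambda_k|\ge\tau_k$, it follows that $2h_k-q_k\ge\iota(\tau_k)$. Together with $(H-\Sigma)\Sigma^{-1}(H-\Sigma)\succeq0$, this gives
$$H\Sigma^{-1}H\succeq2H-\Sigma\succeq\sum_k\iota(\tau_k)v_kv_k^\top.$$
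Let $A_j=\int_\delta^{1/\delta}u^j\iota(u^{-\beta})\,du$. The right-hand side of (15) is thus at most
$$\frac{1+o(1)}{\nu\,(A_2-A_1^2/A_0)}.$$

As $\delta\to0$, we have $A_2\to K_\beta$ and $A_0\to\infty$. For every $y>0$, the Cauchy–Schwarz inequality gives
$$A_1\le A_0^{1/2}\Big(\int_0^yu^2\iota(u^{-\beta})\,du\Big)^{1/2}+K_\beta/y.$$
Hence $A_1^2/A_0\to0$, and letting $\delta\to0$ completes the proof. $\square$

### A.5. Proof of Theorem 5

The choice of $N$ gives $N^{-s-1/2}\asymp\psi_\varepsilon$ and $\psi_\varepsilon^4\varepsilon^{-4}N^{1-4\beta}\asymp\ell$.

(i) Replace $(a,g,b)$ by $(a/|a|,\,g/|a|,\,|a|b)$. This changes neither the data nor the constant in Lemma 1. The right-hand side of (7) becomes at most $CNP_N/C_*$, and $S_N^2\ge c\min(N,C_*^4\ell)$.

By Bernstein's inequality for trigonometric polynomials, the supremum of $|\sum_{O_N}\eta_ke_k(-t)|$ is at most twice its maximum over $16N$ equally spaced points. By Lemma 2(i) with $y=2\ln N$, this supremum is at most $C\sqrt\ell\,NP_N/S_N$ with probability tending to one.

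For large $C_*$, the last two terms of (5) therefore contribute less than $c_0NP_N/2$ to $F_N$ at every point. Lemma 1 gives the claim.

(ii) By a rotation, assume $a>0$. Take random signs as in Section A.3, and let
$$g_k=-ae_k(\theta)1\{k\le N\}.$$
This sequence lies in $G_s(L)$ for small $c_*$. The coordinates $k\le N$ are pure noise. For $k>N$, the variable $x_k/\varepsilon$ has law $\mu_{t_k,2\pi k\theta}$, where $t_k=a\tau_k\le1$ and
$$\sum_{k>N}t_k^4\le Cc_*^4\ell,\qquad \sum_{k>N}t_k^8\le C\ell^2/N.$$

Let $Q$ be the law obtained by rotating each coordinate through an independent uniform angle. It does not depend on $\theta$. By (13), the likelihood ratio of coordinate $k>N$ with respect to $Q$ is
$$Z_{k,\theta}=1+2\sum_{j\ge1}\gamma_j(t_k|x_k|/\varepsilon)\cos\big(2j(\arg x_k-2\pi k\theta)\big).$$
Here $\gamma_j$ is the ratio of the modified Bessel functions of orders $2j$ and $0$. Their power series give $0\le\gamma_j(z)\le(z/2)^{2j}/(2j)!$. Consequently,
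$$E_QZ_{k,\theta}Z_{k,\theta'}=1+2\sum_{j\ge1}c_{kj}\cos\big(4\pi jk(\theta-\theta')\big),$$
where $c_{kj}\ge0$, $c_{k1}\le Ct_k^4$ and $\sum_{j\ge2}c_{kj}\le Ct_k^8$.

Put $\Psi(v)=2\sum_{k>N}\sum_{j\ge1}c_{kj}\cos(4\pi jkv)$. Then $\|\Psi\|_\infty\le Cc_*^4\ell$. The terms with $j=1$ are orthogonal, so $\|\Psi\|_{L_2[0,1]}\le C\ell N^{-1/2}$.

Let $\bar Q$ be the law of the data when $\theta$ is uniform on an arc of length $1/8$, and let $\theta'$ be an independent copy of $\theta$. For small $c_*$,
$$\chi^2(\bar Q,Q)\le E\big[e^{\Psi(\theta-\theta')}-1\big]\le8e^{\|\Psi\|_\infty}\|\Psi\|_{L_2[0,1]}\to0,$$
because $N$ grows as a power of $\varepsilon^{-1}$.

So the mixtures over $[0,1/8]$ and over $[1/4,3/8]$ are at total variation distance $o(1)$. These arcs are at $d$-distance $1/8$. An estimator with error less than $1/16$ identifies the arc, and the assertion follows. $\square$
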